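\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{The exact delay in network online change point detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stream of independent Bernoulli networks on $n$ nodes, whose unknown matrix of edge probabilities changes after time $\Delta$ by a matrix of rank at most $r$. Existing bounds on the detection delay are products of a rank factor and a false alarm factor. We ask how these two parameters really interact, and we give the exact answer for small changes. When the delay is long, but short compared with $\Delta$, and under mild growth conditions, the minimax delay is
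\[
(1+o(1))\,\frac{(1-\rho)\,r}{\kappa_0^2 n\rho}\,\sqrt{1-\Big(\frac{\alpha}{\Delta\kappa_0^2 n\rho}\Big)^{8/r^2}},
\]
where $\rho$ bounds the edge probabilities, $\kappa_0$ is the normalised jump size and $\alpha$ bounds the probability of ever raising a false alarm.

The formula follows from a finer result, which expresses the optimal delay through the eigenvalues of the change. One polynomial-time procedure, based on cycle counts in the CUSUM matrix, attains this delay without knowing the eigenvalues, their number or the pre-change distribution. We also find the exact amount of pre-change data needed for detection, and the exact threshold for detection from a single post-change network.
\end{abstract}

\section{Introduction}

This paper is about how soon a change in a stream of random networks can be detected. Independent adjacency matrices $A(1),A(2),\ldots$ on $n$ nodes arrive one at a time. Their mean is $\Theta_1$ up to time $\Delta$ and $\Theta_2$ afterwards, and none of $\Theta_1$, $\Theta_2$ and $\Delta$ is known. An alarm should follow the change closely, while the probability of ever raising a false alarm must not exceed $\alpha$.

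\citet{yu2021} describe this problem by the largest edge probability $\rho$, the normalised jump size $\kappa_0=\|\Theta_2-\Theta_1\|_\F/(n\rho)$ and the rank $r$ of $\Theta_2-\Theta_1$. Measure time in units of $(\kappa_0^2n\rho)^{-1}$. They obtain a delay of order $r\log(\Delta/\alpha)$ in polynomial time, and of order $\{r^2/n+\log r\}\log(\Delta/\alpha)$ by exhaustive search in block models. They also state a lower bound of order $\max\{1,r^2/n\}\log(1/\alpha)$ on the expected delay.

In all three bounds the rank and the false alarm level enter as separate factors. We ask whether they really separate and, more generally, which feature of the change determines the delay. They do not separate. With $L_0=\log(\Delta\kappa_0^2n\rho/\alpha)$, the minimax delay in the same units is asymptotic to
\begin{equation}\label{eq-intro}
(1-\rho)\,r\,\sqrt{1-e^{-8L_0/r^2}} .
\end{equation}
To illustrate, let $\rho\to0$. If $r^2\ll L_0$, then \eqref{eq-intro} is about $r$, and a stricter false alarm level costs nothing to first order. If $r^2\gg L_0$, then it is about $\sqrt{8L_0}$, and a larger rank costs nothing. In between it is strictly smaller than both values: at $r^2=8L_0$ it is about $0.80$ times either.

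Exact first-order delays are classical for known or finite-dimensional families of distributions, where the delay is a logarithmic false alarm level divided by a Kullback--Leibler number \citep{lorden1971,lai1998}. \citet{xie2021} give a result of this type for a community emerging in an Erd\H{o}s--R\'enyi graph. For networks with unknown edge probabilities, \citet{xu2021} allow missing values and temporal dependence, and \citet{marenco2022} monitor random dot product graphs. \citet{wang2021} and \citet{enikeeva2021} obtain rates in offline problems. The closest exact results concern fixed-level tests in spiked matrix models; we discuss them in Section~\ref{sec-comp}.

\subsection{List of contributions}

\begin{itemize}
\item We identify the quantity that replaces the Kullback--Leibler number. It is an explicit function \eqref{eq-info} of the eigenvalues of the change, and it is not linear in the number of post-change networks.
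\item We give a polynomial-time procedure that raises an alarm once this quantity exceeds the logarithmic false alarm level (Theorem~\ref{thm-upper}). It uses only $\rho$ and $\alpha$, needs no data splitting, and allows any pre-change graphon.
\item We prove a lower bound with the same constant for each spectrum of length at most $n^{1/3}$ (Theorem~\ref{thm-lower}). It holds even for procedures that know the spectrum.
\item We deduce \eqref{eq-intro} for all ranks $1\le r\le n$, together with the exact signal-to-noise condition for detectability and the exact thresholds for bounded delays (Corollary~\ref{cor-minimax}).
\end{itemize}

We write $\|\cdot\|_\F$, $\|\cdot\|_\op$ and $\|\cdot\|_\infty$ for the Frobenius, operator and entrywise maximum norms, and $\circ$ for the entrywise product. All parameters may depend on $n$, and limits are taken as $n\to\infty$. A sequence is \emph{polylogarithmic} if it is $O(\log^Cn)$ for some fixed $C$, and \emph{negligible} if it is $O(\log^{-C}n)$ for every fixed $C$.

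\section{Methods}

We begin with the observations.

\begin{definition}[Inhomogeneous Bernoulli networks]
A symmetric matrix $A\in\{0,1\}^{n\times n}$ with zero diagonal is an inhomogeneous Bernoulli network with graphon matrix $\Theta$ if its entries above the diagonal are independent and $\E(A)=\Theta$.
\end{definition}

A bound $\rho\le1/2$ on the edge probabilities is assumed known, and we put $\sigma^2=\rho(1-\rho)$. The letter $e$ denotes an unordered pair of distinct nodes. Our statistics compare two windows of time.

\begin{definition}[Cycle statistics]\label{def-stat}
Let $\W_1,\W_2$ be disjoint sets of times, of sizes $s$ and $h$. Put $m=sh/(s+h)$, $N=\min\{n,n\sigma^2m\}$ and
\[
X_e=\sqrt{\frac{m}{n\sigma^2}}\Big\{\frac1h\sum_{t\in\W_2}A_e(t)-\frac1s\sum_{t\in\W_1}A_e(t)\Big\},\qquad
\zeta_k=\sqrt{2k}\sum_{\gamma}w(\gamma)\prod_{e\in\gamma}X_e\quad(k\ge3).
\]
The sum is over the unrooted, unoriented $k$-cycles of the complete graph, and the $w(\gamma)$ are deterministic weights in $[1-1/n,1+1/n]$.

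If $s,h\ge2$, let $Z_e$ be $m/(n\sigma^2)$ times the average of $\{A_e(t)-A_e(u)\}\{A_e(t')-A_e(u')\}$ over $t\ne t'$ in $\W_2$ and $u\ne u'$ in $\W_1$. Put
\[
\nu=m^2\Big\{\frac1{h(h-1)}+\frac1{s(s-1)}+\frac2{hs}\Big\},\qquad
\zeta_2=\nu^{-1/2}\sum_eZ_e,\qquad R_i=\frac{N^{1/24}}4\sum_{e\ni i}Z_e .
\]
If $\min\{s,h\}=1$, put $\nu=\infty$ and $\zeta_2=R_i=0$.
\end{definition}

The matrix $X$ is a rescaled network CUSUM statistic \citep{wang2021}, and $\zeta_2$ is the two-sample statistic of \citet{chen2010}. The $\zeta_k$ with $k\ge3$ are signed cycle counts, used for block models by \citet{banerjee2017} after the unsigned counts of \citet{mossel2015}. The weights serve only to make the computation fast. All statistical claims also hold with $w\equiv1$.

Without a change, the $\zeta_k$ are centred and uncorrelated, and their variances are at most one whatever the graphon is. With a change, $\zeta_k$ estimates a multiple of the $k$th power sum of its eigenvalues. Algorithm~\ref{alg} therefore monitors the Euclidean norm of $\zeta=(\zeta_2,\ldots,\zeta_K)$. Cycles can miss a change concentrated on a few nodes, and the row statistics $R_i$ cover that case.

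\begin{algorithm}[ht]
\caption{Online detection by cycle counts}\label{alg}
\begin{algorithmic}
\State \textbf{INPUT:} $\{A(t)\}_{t\ge1}$, $\rho\in(0,1/2]$, $\alpha\in(0,1)$.
\For{$t=2,3,\ldots$}
\For{all integers $j\ge0$, $a\ge1$ and $1\le b\le\log n$ with $t=(a+b)2^j$}
\State $\W_1\gets\{1,\ldots,(a-1)2^j+1\}$; \quad $\W_2\gets\{a2^j+1,\ldots,t\}$;
\State $\ell\gets\log\{30\,a(1+\log a)^2(j+1)^2b^2/\alpha\}$; \quad $K\gets2\lceil\log^2\ell\rceil$;
\If{$N\ge(\ell\log n)^{C_0}$ and $K\le\sqrt{\log n}$}
\State stop if $\|(\zeta_2,\ldots,\zeta_K)\|_2>\sqrt{2\ell}+C_1$ or $\max_iR_i>\sqrt{2(\ell+\log n)}+4$;
\EndIf
\EndFor
\EndFor
\State \textbf{OUTPUT:} the time $\widehat t$ of stopping, with $\widehat t=\infty$ if there is none.
\end{algorithmic}
\end{algorithm}

Here $C_0$ and $C_1$ are absolute constants. The number $\ell$ records the share of $\alpha$ spent on one test. The small gap between the two windows ensures that, at each scale, some pair of windows has the change point between them.

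\section{Theory}

Section~\ref{sec-assump} states the assumptions. Section~\ref{sec-main} analyses Algorithm~\ref{alg}, and Section~\ref{sec-lb} gives the matching lower bound. Section~\ref{sec-minimax} draws the minimax consequences, and Section~\ref{sec-comp} relates them to earlier work. All proofs are in the Appendices.

\subsection{Assumptions}\label{sec-assump}

\begin{assumption}\label{as-model}
The networks $A(1),A(2),\ldots$ are independent inhomogeneous Bernoulli networks on $n\ge3$ nodes, and their graphon matrices satisfy $\sup_t\|\Theta(t)\|_\infty\le\rho\le1/2$.
\end{assumption}

\begin{assumption}[One change point scenario]\label{as-change}
We have $\Theta(t)=\Theta_1$ for $t\le\Delta$ and $\Theta(t)=\Theta_2$ for $t>\Delta$. Off the diagonal, $\Theta_2-\Theta_1$ agrees with a symmetric matrix $D$ whose non-zero eigenvalues are $\lambda=(\lambda_1,\ldots,\lambda_r)$ and which satisfies $\|\diag(D)\|_\F\le n^{-1/4}\|D\|_\F$. We put $\kappa=\|D\|_\F$ and $\kappa_0=\kappa/(n\rho)$.
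\end{assumption}

\begin{assumption}[No change point scenario]\label{as-null}
The matrix $\Theta(t)$ does not depend on $t$.
\end{assumption}

One may always take $D=\Theta_2-\Theta_1$. Allowing a small diagonal lets a block model have its usual low rank. Some bound on the diagonal is needed, since it is not observed.

Let $\mathcal P(\lambda,\Delta)$ be the set of distributions satisfying Assumptions~\ref{as-model} and~\ref{as-change}. Let $\mathcal D(\alpha)$ be the set of stopping times, possibly randomised, with $\PP(\widehat t<\infty)\le\alpha$ under every distribution satisfying Assumptions~\ref{as-model} and~\ref{as-null}.

For a candidate delay $h\ge1$, define the effective sample size, the rescaled spectrum and the logarithmic false alarm level by
\[
m=\frac{h\Delta}{h+\Delta},\qquad \mu=\sqrt{\frac m{n\sigma^2}}\,\lambda,\qquad L=\log\frac{\Delta+h}{\alpha h}.
\]

\begin{assumption}[Asymptotic regime]\label{as-regime}
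We have $\Delta\to\infty$ and $L\to\infty$. Both $L$ and $\|\mu\|_2$ are polylogarithmic, and $(n\rho m)^{-1}$ is negligible.
\end{assumption}

The bound on $L$ allows $\Delta$ and $1/\alpha$ to be polynomial, or quasi-polynomial, in $n$. At the critical delay identified below, $\|\mu\|_2^4\le16L$ whenever $h\ge2$, so the bound on $\|\mu\|_2$ is then automatic. Since
\begin{equation}\label{eq-kappa}
\kappa_0^2=(1-\rho)\|\mu\|_2^2/(n\rho m),
\end{equation}
the last condition says in effect that $\kappa_0$ is negligible. This is the sense in which the change is small.

\subsection{Main results}\label{sec-main}

Write $S_k(\mu)=\sum_a\mu_a^k$. The information in $h$ post-change networks is
\begin{equation}\label{eq-info}
\I(\mu,h)=\Big(1-\frac1h\Big)\frac{S_2(\mu)^2}8+\sum_{k\ge3}\frac{S_k(\mu)^2}{4k}.
\end{equation}
It is infinite if $\|\mu\|_\infty\ge1$. Otherwise it equals
\[
-\frac14\sum_{a,b}\{\log(1-\mu_a\mu_b)+\mu_a\mu_b\}-\frac{\|\mu\|_2^4}{8h}.
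\]

\begin{theorem}\label{thm-upper}
There are absolute constants $C_0,C_1$ and weights $w$ for which Algorithm~\ref{alg} uses $n^{O(1)}\log t$ arithmetic operations at time $t$ and has the following properties.
\begin{itemize}
\item[(i)] (No change point.) Its output belongs to $\mathcal D(\alpha)$, for all $n$, $\rho$ and $\alpha$.
\item[(ii)] (One change point.) Fix $\varepsilon,c\in(0,1)$. Let Assumption~\ref{as-regime} hold, with $h=O(\Delta)$ and $\log\log(3h)=o(L)$. If $h=1$, let also $\rho\le n^{-c}$. If
\[
\I((1-\varepsilon)\mu,h)\ge L,
\]
then $\PP(0<\widehat t-\Delta\le h)\ge1-\alpha-o(1)$, uniformly over $\mathcal P(\lambda,\Delta)$.
\end{itemize}
\end{theorem}

For $1\ll h\ll\Delta$ the information first grows like $h^2$. It then accelerates, and it becomes infinite at the finite time $n\sigma^2/\|\lambda\|_\infty^2$, which is the spectral threshold familiar from \citet{bbp2005}.

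The signs of the eigenvalues matter. Suppose that $\mu_a^2=x$ for all $a$, that $r$ is even and that $h\to\infty$. Equal signs give the information $-r^2\{\log(1-x)+x\}/4$. Balanced signs give the smaller value $-r^2\log(1-x^2)/8$.

\subsection{A lower bound}\label{sec-lb}

The condition in Theorem~\ref{thm-upper} cannot be weakened.

\begin{theorem}\label{thm-lower}
Fix $\varepsilon\in(0,1)$. Let Assumption~\ref{as-regime} hold, with $r\le n^{1/3}$, and suppose that
\[
\I((1+\varepsilon)\mu,h)\le L .
\]
For every sequence $\widehat t\in\mathcal D(\alpha)$ there are change points $s\in[(1-1/L)\Delta,\Delta]$ and distributions in $\mathcal P(\lambda,s)$ under which $\PP(0<\widehat t-s\le h)\to0$.
\end{theorem}

The change point must be allowed to move slightly, because a procedure could spend all of $\alpha$ on a single date. Theorem~\ref{thm-upper} applies to every $s\sim\Delta$ after halving $\varepsilon$, so the two results match. The optimal delay is thus given, to first order, by the equation $\I(\mu,h)=L$.

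\subsection{The minimax delay for changes of rank $r$}\label{sec-minimax}

Now consider all changes with rank at most $r\in\{1,\ldots,n\}$ and normalised jump size $\kappa_0$. Call a delay $h$ \emph{attainable} if the conclusion of Theorem~\ref{thm-upper}(ii) holds uniformly over these changes, for all change points $s\sim\Delta$. Call it \emph{unattainable} if every sequence in $\mathcal D(\alpha)$ has $\PP(0<\widehat t-s\le h)\to0$ for some such changes and some $s\sim\Delta$.

\begin{corollary}\label{cor-minimax}
Fix $\varepsilon,c\in(0,1)$. Let $\Delta\to\infty$ and let $\kappa_0$ be negligible. In each case below, assume that $L_0$ tends to infinity and is polylogarithmic.
\begin{itemize}
\item[(i)] (Long history.) Let $L_0=\log(\Delta\kappa_0^2n\rho/\alpha)$ and
\[
d^*=\frac{(1-\rho)r}{\kappa_0^2n\rho}\sqrt{1-e^{-8L_0/r^2}} .
\]
If $1\ll d^*\ll\Delta$ and $\log\log d^*=o(L_0)$, then $\lceil(1+\varepsilon)d^*\rceil$ is attainable and $\lfloor(1-\varepsilon)d^*\rfloor$ is unattainable.
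\item[(ii)] (Short history.) Let $L_0=\log(1/\alpha)$ and $\log\log\Delta=o(L_0)$. Suppose that
\[
\frac{\Delta\kappa_0^2n\rho}{(1-\rho)r\sqrt{1-\alpha^{8/r^2}}}\to\beta\in(0,\infty).
\]
If $\beta>1$, the conclusion of (i) holds with $d^*=\Delta/(\beta-1)$. If $\beta<1$, every sequence of delays is unattainable.
\item[(iii)] (Bounded delay.) Let $h$ be fixed and $L_0=\log(\Delta/\alpha)$. If $h=1$, let $r$ be polylogarithmic and $\rho\le n^{-c}$. Let $x_0\in(0,1)$ solve $-\log(1-x_0^2)-x_0^2/h=8L_0/r^2$, and suppose that
\[
\frac{h\kappa_0^2n\rho}{(1-\rho)rx_0}\to\beta\in(0,\infty).
\]
Then $h$ is attainable if $\beta>1$ and unattainable if $\beta<1$.
\end{itemize}
\end{corollary}

Part (iii) shows that one network behaves differently from two. Let $\rho\to0$ and $r^2\gg L_0$. For a fixed delay $h\ge2$, the critical value of $\kappa_0^2n\rho$ is $\sqrt{8L_0/\{h(h-1)\}}$, whatever the rank. For a delay of one it is $2r^{1/2}L_0^{1/4}$, which is of larger order.

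\subsection{Comparisons with existing work}\label{sec-comp}

The polynomial-time bound of \citet[Theorem~1]{yu2021} is non-asymptotic and also covers large changes. In our regime it exceeds $d^*$ by a factor of order at least $\max\{L_0,r\sqrt{L_0}\}$. Corollary~\ref{cor-minimax}(ii) replaces their sufficient condition $\Delta\kappa_0^2n\rho\gtrsim r\log(\Delta/\alpha)$ by a sharp one.

When $\Delta$ and $1/\alpha$ are powers of $n$, the delay $d^*$ is also of smaller order than the lower bound in their Proposition~3. That bound therefore does not carry over to delays that hold with high probability, the form in which their upper bounds and ours are stated. There is no conflict with a bound on the expected delay, which is infinite for every $\widehat t\in\mathcal D(\alpha)$ if the edge probabilities lie in $(0,1)$. Indeed, the law with a change is then equivalent to the law with constant graphon $\Theta_2$, under which $\PP(\widehat t=\infty)\ge1-\alpha$.

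\citet{onatski2014}, \citet{banerjee2017}, \citet{elalaoui2020} and \citet{jung2020} find Gaussian limits for log-likelihood ratios or spectral statistics in spiked models and block models. Their limiting variances have the form of the series in \eqref{eq-info}, so the form of $\I$ is due to this line of work. Those limit theorems concern bounded information and fixed error probabilities. In the online problem each test has level about $e^{-L}$, and the transition in \eqref{eq-intro} occurs at the diverging rank $r\asymp\sqrt L$.

We therefore prove a tail bound with the exact Gaussian exponent for cycle counts in sparse inhomogeneous networks (Lemma~\ref{lem-tail}). It is also needed in the lower bound. There the plain second moment method gives only $2\I\ge L$, and we remove the factor two by truncating on the cycle counts. This is a moderate deviation version of small subgraph conditioning \citep{janson1995}.

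\citet{carpentier2015} show that, at a fixed level, low rank gives little help in detecting a matrix of given Frobenius norm. This agrees with the large-rank limit of \eqref{eq-intro}. \citet{ghoshdastidar2020} show that Frobenius two-sample testing, without a rank constraint, needs more than one graph per sample. \citet{jin2025} compare two single networks by cycle-type statistics. The factor $1-1/h$ in \eqref{eq-info} measures this effect exactly.

\section{Discussions}

We have found the first-order optimal delay for small changes in Bernoulli networks, as a function of the spectrum and as a function of the rank. It is attained in polynomial time, so in this regime a rank constraint creates no computational gap, even in the constant.

The results have limits. We do not treat $\kappa_0\asymp1$, where the change also alters the edge variances, or values of $L$ that grow like a power of $n$. For those cases one can run Algorithm~\ref{alg} alongside the procedure of \citet{yu2021}, each at level $\alpha/2$, and keep both guarantees. The absolute constants in our proofs are large, and we report no numerical experiments. In practice the thresholds would have to be calibrated by simulation.

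Our lower bound uses uniformly random eigenvectors. If the change is known to have block structure, Theorem~\ref{thm-upper} still applies, but exhaustive search may detect sooner. We leave the exact delay for that smaller class open.

\appendix
\section*{Appendices}

Appendix~\ref{app-lemmas} contains the lemmas, and Appendix~\ref{app-proofs} proves the results of Section~3.

\section{Cycle count lemmas}\label{app-lemmas}

We use the notation of Definition~\ref{def-stat}. Assumption~\ref{as-model} holds, and the graphon is constant on each of $\W_1$ and $\W_2$. We write $M=\E(X)$, a symmetric matrix with zero diagonal. For $s,h\ge2$,
\begin{equation}\label{eq-nu}
\nu=1+\frac{m^2}{h^2(h-1)}+\frac{m^2}{s^2(s-1)}\in[1,3],\qquad \nu=\frac h{h-1}+O(1/s).
\end{equation}

The next lemma is proved by counting closed walks, in the manner of \citet{furedi1981}.

\begin{lemma}\label{lem-tail}
Let $K\ge2$ and $x\ge1$ satisfy $(16xK)^{100}\le N$, and let $\|M\|_\infty\le n^{-1+1/(4K)}$. For every unit vector $u\in\mathbb R^{K-1}$,
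\[
\PP\big\{|u^\top(\zeta-\E\zeta)|\ge\sqrt{2x}+4\big\}\le2e^{-x}.
\]
If $M=0$, the same bound holds for each $|R_i|$.
\end{lemma}

\begin{proof}
Put $p=2\lceil x\rceil$, so that $(4pK)^{100}\le N\le n$. Put $\omega=1+n^{-3/4}$.

\medskip\noindent\textbf{Step 1 - Expansion.} Write $X_e=\sum_ty_{e,t}$, with $t\in\{0\}\cup\W_1\cup\W_2$. Here $y_{e,0}=M_e$, and for $t\ne0$ the term $y_{e,t}$ is the centred contribution of $A_e(t)$. These variables are independent, and
\begin{equation}\label{eq-y}
|y_{e,t}|\le N^{-1/2},\qquad\sum_{t\ne0}\E y_{e,t}^2\le\frac1n,\qquad\sum_t\E y_{e,t}^2\le\frac\omega n .
\end{equation}
Expanding the definition of $Z_e$ gives
\begin{equation}\label{eq-Z}
Z_e=M_e^2+\sum_{t\ne t'}c_{tt'}y_{e,t}y_{e,t'},\qquad\sum_{t\ne t',\ tt'\ne0}c_{tt'}^2\,\E y_{e,t}^2\,\E y_{e,t'}^2\le\frac\nu{n^2}.
\end{equation}
The coefficient $c_{tt'}$ is $h/(h-1)$ if $t,t'\in\W_2$, is $s/(s-1)$ if $t,t'\in\W_1$, and is $1$ otherwise.

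Consider the multigraph on $\{1,\ldots,n\}$ with one edge $f=(e,t)$ for each variable. Call $f$ random if $t\ne0$. Two parallel edges form a cycle of length two. Let $T$ be $u^\top(\zeta-\E\zeta)$, or $R_i$ when $M=0$. Then
\[
T=\sum_\gamma a_\gamma y_\gamma,\qquad y_\gamma=\prod_{f\in\gamma}y_f,\qquad|a_\gamma|\le N^{1/24},
\]
where $\gamma$ runs over cycles of length between $2$ and $K$ that contain a random edge.

Let $v=\sum_\gamma a_\gamma^2\E y_\gamma^2$. The complete graph has at most $n^k/(2k)$ cycles of length $k\ge3$. By \eqref{eq-y} and \eqref{eq-Z}, the cycles of length $k\ge2$ thus contribute at most $u_k^2\omega^{k+2}$ to $v$. Hence $v\le\omega^{K+2}\le1+1/p$. For $R_i$ we have $v\le N^{1/12}\nu/(8n)\le1$.

\medskip\noindent\textbf{Step 2 - Moments.} Expand $\E T^p$ as a sum over tuples $(\gamma_1,\ldots,\gamma_p)$. Call an index \emph{paired} if its cycle occurs exactly twice in the tuple and shares no node with the other $p-2$ cycles. Let $B_0=1$. For $q\ge1$, let $B_q$ be the sum of $|\E\prod_{i\le q}a_{\gamma_i}y_{\gamma_i}|$ over the $q$-tuples with no paired index.

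Paired cycles are independent of the rest and give non-negative factors. So, for a standard normal $\xi$,
\[
\E T^p\le\sum_{q=0}^p\binom pq\E(\sqrt v\,\xi)^{p-q}B_q .
\]
Step 3 shows that $B_q\le1$. It follows that $(\E T^p)^{1/p}\le\sqrt v(\E\xi^p)^{1/p}+1$. Since $\E\xi^p\le\sqrt2(p/e)^{p/2}$, Markov's inequality gives
\[
\PP(|T|\ge\sqrt{vp}+\sqrt e)\le\sqrt2\,e^{-p/2}.
\]
As $vp\le2x+3$, this implies the lemma.

\medskip\noindent\textbf{Step 3 - Tuples with no paired index.} Take such a tuple, with $1\le q\le p$ and non-zero expectation. Let $(V,E)$ be the union of its cycles, and let $d_f$ be the number of cycles using $f\in E$. All degrees in the union are at least two, and $d_f\ge2$ for every random edge. Put
\[
g_1=|E|-|V|,\qquad g_2=\sum_f(d_f-2)_+,\qquad g=g_1+g_2 .
\]
The \emph{shape} of the tuple records the lengths of the cycles, each read from some root in some direction, and which of their positions carry the same node or the same edge.

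\medskip\noindent\textbf{Step 3.1.} We count shapes. For $i\in V$ let $g(i)=\deg(i)-2+\sum_{f\ni i}(d_f-2)_+$, so that $\sum_ig(i)=2g$. Call $i$ \emph{special} if $g(i)\ge1$. A special node is visited $\frac12\sum_{f\ni i}d_f\le2+g(i)\le3g(i)$ times. So at most $6g$ positions carry special nodes.

A cycle with no special node is a whole component of the union and occurs at most twice. Since it contains a random edge, it occurs exactly twice, and its index is paired. This is excluded, so $1\le q\le6g$.

Cut the cycles at their special positions into at most $6g$ arcs. Interior nodes of arcs are not special and have degree two. Two arcs therefore either coincide up to direction, or share no edge and no interior node. The shape is thus determined by four pieces of data:
\begin{itemize}
\item the lengths of the cycles;
\item the set of special positions;
\item for each special position, the first position with the same node;
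\item for each arc, the first arc coinciding with it, and their relative direction.
\end{itemize}
Each has at most $(2pK)^{6g}$ possible values. So there are at most $(2pK)^{24g}$ shapes with a given $g$.

\medskip\noindent\textbf{Step 3.2.} We bound the number $e_1$ of edges with $d_f=1$. A component with as many edges as nodes is a single cycle, occurring at least twice, and has no such edge. Now take a component whose edges outnumber its nodes by $z\ge1$. Add its cycles one at a time, keeping the union connected. After the first cycle, each one that brings a new edge raises the number of edges minus nodes by at least one. The component therefore has at most $K(z+1)\le2Kz$ edges. Hence $e_1\le2Kg_1$.

\medskip\noindent\textbf{Step 3.3.} Fix a shape. Its nodes can be labelled in at most $n^{|V|}$ ways. For each edge, the sum of $|\E y_{e,t}^{d_f}|$ over $t$ is at most $n^{-1+1/(4K)}$ if $d_f=1$. By \eqref{eq-y}, it is at most $(\omega/n)N^{-(d_f-2)/2}$ otherwise. Since $\omega^K\le2$, the shape contributes at most
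\[
(2N^{1/24})^q\,n^{-g_1+e_1/(4K)}N^{-g_2/2}\le(2N^{1/24})^{6g}N^{-g/2}=(64N^{-1/4})^g .
\]
Therefore $B_q\le\sum_{g\ge1}\{64(2pK)^{24}N^{-1/4}\}^g\le1$.
\end{proof}

\begin{lemma}\label{lem-graph}
Let $(V,E)$ be a multigraph without loops, with all degrees at least two and some degree at least three. Let $F$ be a symmetric non-negative $n\times n$ matrix whose rows have Euclidean norm at most $\delta$. Then
\[
\sum_{\psi:V\to\{1,\ldots,n\}}\ \prod_{\{i,j\}\in E}F_{\psi(i)\psi(j)}\le\delta\,\|F\|_\F^{|E|-1}.
\]
\end{lemma}

\begin{proof}
For $d\ge2$ non-negative vectors, $\sum_i\prod_{l\le d}z_l(i)\le\prod_{l\le d}\|z_l\|_2$. Use this to sum out the nodes one at a time, leaving a node of degree $d\ge3$ until last. An edge factor becomes a row norm of $F$ once one endpoint is summed, and becomes $\|F\|_\F$ once both are. The last sum is $\sum_i\|F_{i\cdot}\|_2^d\le\delta\|F\|_\F^{d-1}$.
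\end{proof}

\begin{lemma}\label{lem-mean}
Fix $c\in(0,1)$. Suppose that $K=O\{(\log\log n)^2\}$, that $\|M\|_\F$ is polylogarithmic and that $\max_i\sum_jM_{ij}^2\le n^{-c}$. Then $\E\zeta_2=\nu^{-1/2}\tr(M^2)/2$ and
\[
\E\zeta_k=\tr(M^k)/\sqrt{2k}+O(n^{-c/3}),\qquad\text{uniformly in }3\le k\le K .
\]
Moreover, $\max_{2\le k\le K}\mathrm{Var}(\zeta_k)\le2$ for large $n$.
\end{lemma}

\begin{proof}
By \eqref{eq-Z},
\begin{equation}\label{eq-varZ}
\E Z_e=M_e^2,\qquad\mathrm{Var}(Z_e)\le2\nu/n^2+4M_e^2/n,
\end{equation}
which settles $k=2$. Let $k\ge3$, and note that $\{2K(1+\|M\|_\F)\}^{2K}=n^{o(1)}$.

The trace $\tr(M^k)$ is a sum over closed walks. Those without a repeated node give $2k\sum_\gamma\prod_{e\in\gamma}M_e$. The others fall into at most $K^K$ patterns. Patterns with a loop contribute zero, and Lemma~\ref{lem-graph} with $F=(|M_{ij}|)$ bounds each remaining pattern by $n^{-c/2}\|M\|_\F^{k-1}$. The weights $w$ alter the sum by at most $\|M\|_\F^k/n$. This proves the claim on the mean.

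For the variance, put $F_{ij}=|M_{ij}|+1/n$. The products along two cycles are independent unless the cycles share an edge. If the cycles are distinct and share an edge, their covariance is at most $\prod_{e\in\gamma\cup\gamma'}F_e$ in absolute value, and their union satisfies the conditions of Lemma~\ref{lem-graph}. There are at most $(2K)^{2K}$ patterns, so these pairs contribute $n^{-c/2+o(1)}$ in total. The pairs with $\gamma=\gamma'$ contribute at most $(1+1/n)^2$ times
\[
\tr\{(M\circ M+\mathbf1\mathbf1^\top/n)^k\}\le(1+n^{-c/2}\|M\|_\F)^k=1+o(1).\qedhere
\]
\end{proof}

Let $\I_K$ denote the sum of the terms of \eqref{eq-info} with $k\le K$.

\begin{lemma}\label{lem-elem}
\begin{itemize}
\item[(a)] For $z\ge1$ and $K\le\infty$, we have $\I_K(z\mu,h)\ge z^4\I_K(\mu,h)$.
\item[(b)] Let $\limsup\|\mu\|_\infty<1$. If $K\to\infty$, then $\I_K(\mu,h)=(1+o(1))\I(\mu,h)$. If $z\to1$, then $\I(z\mu,h)=(1+o(1))\I(\mu,h)$.
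\item[(c)] If the square matrices $P,P'$ have Frobenius norms at most $a$ and operator norms at most $b$, then $|\tr(P^k)-\tr(P'^k)|\le kab^{k-2}\|P-P'\|_\F$ for $k\ge2$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) holds term by term. For $k\ge4$ we have $S_k^2\le\|\mu\|_\infty^{2k-8}S_4^2\le16\|\mu\|_\infty^{2k-8}\I$. The series thus has a uniformly geometric tail relative to its sum, which gives (b). Part (c) follows from $P^k-P'^k=\sum_{j<k}P^j(P-P')P'^{k-1-j}$.
\end{proof}

The last lemma uses colour coding \citep{alon1995}, as \citet{hopkins2017} do for block models, with a balanced family of colourings in the sense of \citet{alon2010}.

\begin{lemma}\label{lem-compute}
If $K\le\sqrt{\log n}$, the weights $w$ can be chosen so that $\zeta_3,\ldots,\zeta_K$ are computable from $X$ in $n^{O(1)}$ operations.
\end{lemma}

\begin{proof}
Given $n'$, $q$ and $\delta$, \citet{naor1993} construct a multiset of binary strings of length $n'$, in time polynomial in $n'$, $2^q$ and $1/\delta$, with the following property. Any $q$ coordinates of a uniformly chosen member are within total variation distance $\delta$ of uniform.

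Let $K'\in[K,2K)$ be a power of two. Take $n'=n\log_2K'$, $q=K\log_2K'$ and $\delta=e^{-K'}/n$, and read each string as a colouring of the nodes with $K'$ colours. A fully random colouring gives $k$ nodes distinct colours with some probability $\varpi_k\ge e^{-K'}$. Let $w(\gamma)$ be the fraction of our colourings that give the nodes of $\gamma$ distinct colours, divided by $\varpi_k$. Then $|w(\gamma)-1|\le1/n$.

For one colouring, the sum over cycles with distinct colours is found by dynamic programming over paths, indexed by their two endpoints and their set of colours. This takes $2^{K'}n^{O(1)}$ operations, and there are $n^{O(1)}$ colourings.
\end{proof}

\section{Proofs of main results}\label{app-proofs}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
At time $t$ there are $O(\log n\log t)$ tests. Each uses only partial sums of the networks, since the entries are binary. The cost then follows from Lemma~\ref{lem-compute}.

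\medskip\noindent\textbf{Step 1 - False alarms.} Suppose there is no change, and consider a test that is carried out. Then $M=0$. Take a $(1/\ell)$-net of the unit sphere of $\mathbb R^{K-1}$ with at most $(3\ell)^K$ points. Apply Lemma~\ref{lem-tail} to each point with $x=\ell+K\log(3\ell)$, and to each $R_i$ with $x=\ell+\log n$. This is allowed if $C_0$ is large enough, because $\ell>3$ and $K=O(\log^2\ell)$. Outside an event of probability $4e^{-\ell}$, no $R_i$ exceeds its threshold, and
\[
\|\zeta\|_2\le(1-1/\ell)^{-1}\big\{\sqrt{2\ell+2K\log(3\ell)}+4\big\}\le\sqrt{2\ell}+C_1
\]
for an absolute constant $C_1$. Finally $\sum_{j,a,b}4e^{-\ell}\le(4\alpha/30)\cdot2\cdot(\pi^2/6)^2<\alpha$. This proves (i). It also gives $\PP(\widehat t\le\Delta)\le\alpha$ in (ii), so it remains to show $\PP(\widehat t\le\Delta+h)\to1$ along any sequence of distributions in $\mathcal P(\lambda,\Delta)$.

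\medskip\noindent\textbf{Step 2 - Choice of a test.} Let $B=\min\{L,\log n\}$, and let $j\ge0$ be the least integer with $h\le2^jB$. Put $a=\lceil\Delta/2^j\rceil$. Put $b=h$ if $j=0$, and $b=\lfloor h/2^j\rfloor-1$ otherwise. Then $\W_1\subset[1,\Delta]$ and $\W_2\subset(\Delta,\Delta+h]$.

If $j=0$, the windows have sizes exactly $\Delta$ and $h$. Otherwise $2^j<2h/B$, and since $h=O(\Delta)$, their sizes are $(1-o(1))\Delta$ and $(1-o(1))h$. So their effective sample size $m'$ satisfies $m'\sim m$. By \eqref{eq-nu}, $1/\nu=(1+o(1))(1-1/h)$.

Since $\max\{1,\Delta/h\}\le a\le B(\Delta+h)/h$, we have
\[
L\le\ell\le L+O\{\log L+\log\log(3h)\}=(1+o(1))L .
\]
Hence $K=O\{(\log\log n)^2\}$, and by Assumption~\ref{as-regime} this test is carried out for large $n$. Its matrix $M$ is the off-diagonal part of $\sqrt{m'/(n\sigma^2)}\,D$. The latter matrix has non-zero eigenvalues $\mu'=\sqrt{m'/m}\,\mu$.

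\medskip\noindent\textbf{Step 3 - Large rows.} Let $\varrho_i=\sum_jM_{ij}^2$. Since $|D_{ij}|\le\rho$ for $i\ne j$, we have $\varrho_i\le m'\rho^2/\sigma^2\le4m'\sigma^2$. If $h=1$, this gives $\varrho_i\le4n^{-c}$.

Suppose that $h\ge2$ and $\varrho_i>n^{-1/100}$ for some $i$. Then $N\ge n^{1/2}$. By \eqref{eq-varZ}, the sum $\sum_{e\ni i}Z_e$ has mean $\varrho_i$ and variance at most $(6+4\varrho_i)/n$. So $R_i\ge n^{1/48-1/100}/8$ with probability tending to one, and this exceeds the polylogarithmic threshold. We may therefore assume that the conditions of Lemma~\ref{lem-mean} hold.

\medskip\noindent\textbf{Step 4 - Cycles.} By Assumption~\ref{as-change} and Lemma~\ref{lem-elem}(c), $\tr(M^k)=S_k(\mu')+O(n^{-1/5})$ uniformly in $2\le k\le K$. Lemma~\ref{lem-mean} then gives
\[
\|\E\zeta\|_2\ge(1-o(1))\sqrt{2\I_K(\mu',h)}-o(1),\qquad\E\|\zeta-\E\zeta\|_2^2\le2K=o(L).
\]
It is thus enough to show that $\liminf\I_K(\mu',h)/L>1$.

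If $\|\mu\|_\infty\ge1+\varepsilon/2$, then, as $K$ is even and $K\ge2\log^2L$,
\[
\I_K(\mu',h)\ge(1+\varepsilon/4)^{2K}/(4K)\ge2L
\]
for large $n$. Otherwise $\|(1-\varepsilon)\mu\|_\infty\le1-\varepsilon/2$. Lemma~\ref{lem-elem}(b) gives $\I_K((1-\varepsilon)\mu,h)\ge(1-o(1))L$, and Lemma~\ref{lem-elem}(a) gives $\I_K(\mu',h)\ge(1-o(1))(1-\varepsilon)^{-4}L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
\textbf{Step 1 - Choice of the change point.} Let $\PP_0$ be the law under which all edge probabilities equal $\bar\rho=(1-1/\log n)\rho$ at all times. Put $\bar\sigma^2=\bar\rho(1-\bar\rho)$. As in \citet{lai1998}, we look for a window in which an alarm is unlikely. The intervals $(s,s+h]$ with $s=\Delta-ih$ and $0\le i\le\Delta/(Lh)$ are disjoint, and there are at least $(\Delta+h)/(2Lh)$ of them. For one of them, the event $\mathcal E=\{s<\widehat t\le s+h\}$ satisfies
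\begin{equation}\label{eq-window}
\PP_0(\mathcal E)\le2Le^{-L}.
\end{equation}
From now on, define $m$ and $\mu$ with $s$ in place of $\Delta$. This shrinks $\mu$ by a factor $1-o(1)$ and preserves the hypotheses. Write $\I=\I(\mu,h)$ and $S_k=S_k(\mu)$. Then
\begin{equation}\label{eq-sub}
\|\mu\|_\infty<(1+\varepsilon)^{-1},\qquad\I\le(1+\varepsilon)^{-4}L .
\end{equation}

\medskip\noindent\textbf{Step 2 - The alternatives.} Let $\pi$ be the uniform law on $n\times r$ matrices $U$ with orthonormal columns, and let $D=U\diag(\lambda)U^\top$. Let $\mathcal G$ be the set of $U$ for which
\[
\max_{i\ne j}|D_{ij}|\le\kappa(\log n)^2/n,\qquad\|\diag(D)\|_\F\le n^{-1/4}\kappa .
\]
Then $\pi(\mathcal G)\ge1-1/n$ for large $n$. To see this, complete $U$ to a uniform orthogonal matrix. With probability $1-O(n^{-2})$, all its entries are $O(\sqrt{\log n/n})$, which gives $|D_{ii}|=O(\sqrt r\kappa\log n/n)$. Given row $i$, row $j$ is uniform on the unit sphere orthogonal to it, and $D_{ij}$ is its inner product with a vector of norm $O(\kappa\sqrt{\log n/n})$. So $\max_{i\ne j}|D_{ij}|=O(\kappa\log n/n)$ with probability $1-O(n^{-2})$.

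Put $\vartheta=0$ if $h=1$, and $\vartheta=h/(s+h)$ otherwise. Let $\phi_t=-\vartheta$ for $t\le s$ and $\phi_t=1-\vartheta$ for $t>s$. For $U\in\mathcal G$, let $\PP_U$ be the law with $\Theta_e(t)=\bar\rho+\phi_tD_e$. We have $|D_e|\le\eta\rho$, where $\eta=\kappa_0(\log n)^2$ is negligible by \eqref{eq-kappa}. Hence $\PP_U\in\mathcal P(\lambda,s)$. Direct calculation, with sums over $t\le s+h$, shows that
\[
\tau=\frac{\sigma^2\sum_t\phi_t^2}{\bar\sigma^2m}\quad\text{and}\quad\chi=\frac{\sum_t\phi_t^4}{(\sum_t\phi_t^2)^2}
\]
satisfy $\tau\to1$ and $1-\chi=(1+o(1))(1-1/h)$.

Let $\mathcal L_U$ be the likelihood ratio of $\PP_U$ to $\PP_0$ for the first $s+h$ networks. Let $M$ be the off-diagonal part of $U\diag(\mu)U^\top$. For $U\in\mathcal G$, the quantity $n\|M\|_\infty$ is polylogarithmic. Primes will refer to a second matrix $U'$. All estimates below are uniform over $U,U'\in\mathcal G$.

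We can write $\mathcal L_U\mathcal L_{U'}\,d\PP_0=Q(U,U')\,d\PP_{U,U'}$, where
\[
Q(U,U')=\prod_{e}\prod_{t\le s+h}(1+\phi_t^2D_eD_e'/\bar\sigma^2).
\]
Under the probability measure $\PP_{U,U'}$ the $A_e(t)$ are independent. With $\delta=\phi_tD_e$ and $\delta'=\phi_tD'_e$, their means are
\begin{equation}\label{eq-tilt}
\bar\rho+\frac{\delta+\delta'+\delta\delta'(1-2\bar\rho)/\bar\sigma^2}{1+\delta\delta'/\bar\sigma^2}
=\bar\rho+\delta+\delta'+O\{\eta(|\delta|+|\delta'|)\}\in[0,\rho].
\end{equation}
Use $\log(1+y)\le y-y^2/2+|y|^3$ in the product defining $Q$. The cubic terms sum to at most $\tau^3n^5\|M\|_\infty^3\|M'\|_\infty^3=o(1)$, so
\begin{equation}\label{eq-Q}
\log Q(U,U')\le\frac{\tau n}2\tr(MM')-\frac{\tau^2\chi}4n^2\|M\circ M'\|_\F^2+o(1).
\end{equation}

\medskip\noindent\textbf{Step 3 - An exponential moment.} We claim that, for $U\in\mathcal G$ and $0\le z\le(1+\varepsilon)\tau$,
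\begin{equation}\label{eq-mgf}
\int\exp\Big\{\frac{zn}2\tr(MM')\Big\}\,\pi(dU')\le\exp\Big\{\sum_{k\ge2}\frac{z^kS_k^2}{2k}+o(1)\Big\}.
\end{equation}
Let $G$ be an $n\times r$ standard Gaussian matrix. Write $G=\sqrt n\,U'H$ with $H=(G^\top G/n)^{1/2}$. Then $U'$ has law $\pi$ and is independent of $H$. Also $\E\|H-I\|_\op^2=O(r/n)$, by the standard bounds on the singular values of $G$.

The linear map $B\mapsto\E(HBH)$, on symmetric matrices with the Frobenius norm, is therefore within $O(\sqrt{r/n})$ of the identity. So there is a symmetric $B$ with $\E(HBH)=\diag(\mu)$ and $\|B-\diag(\mu)\|_\F=O(n^{-1/3}\|\mu\|_2)$. As $M$ has zero diagonal,
\[
n\tr(MM')=\E\{\tr(MGBG^\top)\mid U'\}.
\]
By Jensen's inequality, the left side of \eqref{eq-mgf} is at most
\[
\E\exp\Big\{\frac z2\tr(MGBG^\top)\Big\}=\det(I-zB\otimes M)^{-1/2}=\exp\Big\{\sum_{k\ge1}\frac{z^k\tr(B^k)\tr(M^k)}{2k}\Big\}.
\]
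These identities hold because $\limsup z\|B\|_\op\|M\|_\op<1$, by \eqref{eq-sub}. The term $k=1$ vanishes. By Lemma~\ref{lem-elem}(c), replacing both traces by $S_k$ in the other terms changes the sum by $o(1)$. This proves \eqref{eq-mgf}.

\medskip\noindent\textbf{Step 4 - Typical pairs.} Given $U\in\mathcal G$, call $U'$ \emph{typical} if
\[
\|U^\top U'\|_\F\le2n^{-1/6}\quad\text{and}\quad\big|\,n\|M\circ M'\|_\F-S_2\big|\le2n^{-1/4}.
\]
We use concentration on the special orthogonal group \citep[Theorem~5.17]{meckes2019}: a function that is $1$-Lipschitz for the Frobenius norm deviates from its mean by $y$ or more with probability at most $2\exp\{-(n-2)y^2/24\}$. In particular, its mean and root mean square differ by $O(n^{-1/2})$.

The function $U'\mapsto\|U^\top U'\|_\F$ is $1$-Lipschitz and has mean square $r^2/n\le n^{-1/3}$. The function $U'\mapsto n\|M\circ M'\|_\F$ has Lipschitz constant at most $2n\|M\|_\infty$, which is polylogarithmic. The off-diagonal entries of $M'$ are identically distributed, so its mean square is
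\[
\frac n{n-1}\|M\|_\F^2\int\|M'\|_\F^2\,\pi(dU')=S_2^2\{1+O(n^{-1/2})\}.
\]
Hence $U'$ is atypical with probability at most $\exp(-n^{1/3})$ for large $n$.

Apply H\"older's inequality with exponent $1+\varepsilon$, together with \eqref{eq-Q} and \eqref{eq-mgf}. The exponent in \eqref{eq-mgf} is polylogarithmic, so
\begin{equation}\label{eq-atyp}
\int_{U'\in\mathcal G\text{ atypical}}Q(U,U')\,\pi(dU')=o(1).
\end{equation}
For typical $U'$ we have $n^2\|M\circ M'\|_\F^2=S_2^2+o(1)$. By \eqref{eq-Q}, \eqref{eq-mgf} and Lemma~\ref{lem-elem}(b),
\begin{equation}\label{eq-typ}
\int_{U'\in\mathcal G\text{ typical}}Q(U,U')\,\pi(dU')\le\exp\Big\{\frac{\tau^2(1-\chi)S_2^2}4+\sum_{k\ge3}\frac{\tau^kS_k^2}{2k}+o(1)\Big\}=e^{2\I+o(L)}.
\end{equation}

\medskip\noindent\textbf{Step 5 - Truncation.} Form $\zeta$ from the windows $[1,s]$ and $(s,s+h]$, with $K=2\lceil\log^2L\rceil$ and $w\equiv1$. Define $\theta\in\mathbb R^{K-1}$ by $\theta_2=\nu^{-1/2}S_2/2$ and $\theta_k=S_k/\sqrt{2k}$ for $k\ge3$. By \eqref{eq-nu} and Lemma~\ref{lem-elem}(b), $\|\theta\|_2^2=2\I+o(L)$. Choose a unit vector $u$ with $u^\top\theta=\|\theta\|_2$, and let
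\[
\mathcal F=\{u^\top\zeta\le\|\theta\|_2+L^{1/4}\}.
\]
Under $\PP_U$, Lemmas~\ref{lem-mean} and~\ref{lem-elem}(c) show that $u^\top\zeta$ has mean $\|\theta\|_2+o(1)$ and variance at most $2K=o(\sqrt L)$. So $\PP_U(\mathcal F)\to1$.

Now let $U'\in\mathcal G$ be typical, and let $M''$ be the mean of $X$ under $\PP_{U,U'}$. The means in \eqref{eq-tilt} are constant on each window, and they give
\[
M''_e=M_e+M_e'+O\{\eta(|M_e|+|M'_e|)\}.
\]
Thus $n\|M''\|_\infty$ is polylogarithmic, and hence at most $n^{1/(4K)}$ for large $n$.

Let $V$ be the orthonormal factor in the polar decomposition of $(I-UU^\top)U'$. Then $U^\top V=0$ and $\|V-U'\|_\F\le2\|U^\top U'\|_\F$. So $M''$ is at negligible Frobenius distance from $U\diag(\mu)U^\top+V\diag(\mu)V^\top$. This matrix has operator norm bounded away from one, and the trace of its $k$th power is $2S_k$. By Lemmas~\ref{lem-mean} and~\ref{lem-elem}(c), $u^\top\zeta$ has mean $2\|\theta\|_2+o(1)$ under $\PP_{U,U'}$.

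Put $x=(\|\theta\|_2-L^{1/4}-5)_+^2/2=\I+o(L)$. Assumption~\ref{as-regime} gives $(16xK)^{100}\le N$ for large $n$. Using Lemma~\ref{lem-tail} if $x\ge1$, and the trivial bound otherwise, we obtain
\begin{equation}\label{eq-trunc}
\PP_{U,U'}(\mathcal F)\le3e^{-x}=e^{-\I+o(L)}.
\end{equation}

\medskip\noindent\textbf{Step 6 - Conclusion.} Let $\bar{\mathcal L}=\int_{\mathcal G}\mathcal L_U\,\pi(dU)$. By \eqref{eq-atyp}, \eqref{eq-typ} and \eqref{eq-trunc},
\[
\E_0(\bar{\mathcal L}^2\mathbf1_{\mathcal F})=\iint_{\mathcal G\times\mathcal G}Q(U,U')\,\PP_{U,U'}(\mathcal F)\,\pi(dU)\,\pi(dU')\le e^{\I+o(L)}.
\]
The Cauchy--Schwarz inequality, \eqref{eq-window} and \eqref{eq-sub} now give
\[
\int_{\mathcal G}\PP_U(\mathcal E)\,\pi(dU)\le o(1)+\E_0(\bar{\mathcal L}\mathbf1_{\mathcal E\cap\mathcal F})\le o(1)+\big\{2Le^{-L+\I+o(L)}\big\}^{1/2}\to0 .
\]
Since $\pi(\mathcal G)\to1$, there are $U\in\mathcal G$ with $\PP_U(\mathcal E)\to0$.
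\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-minimax}]
For a candidate delay $h$, put
\[
x=\frac{\|\mu\|_2^2}r=\frac{m\kappa_0^2n\rho}{(1-\rho)r},\qquad J(y)=-\frac{r^2}8\Big\{\log(1-y^2)+\frac{y^2}h\Big\},
\]
with $J(y)=\infty$ for $y\ge1$. Let $x^*\in(0,1)$ solve $J(x^*)=L$. For $z\ge1$ we have $J(zy)\ge z^2J(y)$. So multiplying $J$ or $L$ by $1+o(1)$ multiplies $x^*$ by $1+o(1)$.

\medskip\noindent\textbf{Step 1.} Suppose that $x\asymp x^*$ and $L\sim L_0$. For large $n$ we have $1/2\le rx^*\le r$, and $rx^*\le4\sqrt L$ if $h\ge2$. So $\|\mu\|_2$ is polylogarithmic and bounded away from zero. By \eqref{eq-kappa}, Assumption~\ref{as-regime} holds.

For every spectrum of length at most $r$, Jensen's inequality gives $S_{2j}(\mu)\ge rx^j$. Dropping the odd terms of \eqref{eq-info} yields $\I(z\mu,h)\ge J(z^2x)$ for all $z>0$. By Theorem~\ref{thm-upper}, $h$ is attainable if $\liminf x/x^*>1$ and the side conditions of that theorem hold.

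Now let $\limsup x/x^*<1$. Choose a fixed $z>1$ with $\limsup z^2x/x^*<1$, so that $\limsup J(z^2x)/L<1$. If $r\le n^{1/3}$, take $\mu_a=(-1)^a\sqrt x$ for $a\le r$. The even terms of $\I(z\mu,h)$ sum to $J(z^2x)$, and the odd terms sum to at most $-\log(1-z^2x)/4=O(1)$. If $r>n^{1/3}$, take $\lfloor n^{1/3}\rfloor$ equal eigenvalues with the same value of $\|\mu\|_2$. The first term is then at most $J(z^2x)$, and the others sum to $o(1)$. In both cases $\I(z\mu,h)\le L$ for large $n$, and $h$ is unattainable by Theorem~\ref{thm-lower}.

\medskip\noindent\textbf{Step 2.} It remains to evaluate $x/x^*$. The side conditions of Theorem~\ref{thm-upper} hold by assumption wherever attainability is claimed.

In (i), let $h\asymp d^*$. Since $\kappa_0^2n\rho\,d^*\in[1/4,\sqrt{8L_0}]$, we have $L=L_0+O(\log L_0)$. As $h\to\infty$, this gives $x^*\sim(1-e^{-8L_0/r^2})^{1/2}$. Also $m\sim h$, so $x/x^*\sim h/d^*$.

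In (ii), let $h\gtrsim\Delta$. Then $L=L_0+O(1)$ and $x/x^*\sim\beta h/(h+\Delta)$. If $\beta>1$, this ratio crosses one at $h=\Delta/(\beta-1)$. If $\beta<1$, it stays bounded away from one for all $h\ge\Delta$. Shorter delays are then unattainable as well.

In (iii), we have $m\to h$ and $L\sim L_0$, so $x/x^*\to\beta$.
\end{proof}

\end{document}
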